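# The optimal rates of no-regret and approachability with bounded recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehrer and Solan (2009) showed that a player who recalls only the last $k$ stages can approach any convex approachable set, and can eliminate his regret, up to an error of $O(1/\sqrt k)$. We show that neither rate is optimal, and that the two problems behave very differently. (i) The optimal Hannan regret is exponentially small in $k$. With $K$ actions, recall $O(\log(K/\delta))$ yields regret $\delta$, even if the player sees only his own actions and payoffs. The dependence on $\delta$ is optimal. (ii) Every convex approachable set can be approached up to $O(\log k/k)$, and an error of order $1/k$ is unavoidable already in a $2\times2$ game. (iii) For some target sets the error decays at most polynomially even when the opponent does not react.

*JEL classification:* C61, C72, C73

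*Keywords:* Approachability; Bounded recall; No-regret; Repeated games; Automata

## 1. Introduction

Blackwell (1956) characterized the convex sets to which a player can drive the average payoff in a repeated game with vector payoffs. His theorem implies that of Hannan (1957): along every sequence of states of nature, a decision maker can do as well as his best constant action. The strategies behind both results use the entire past.

Lehrer and Solan (2009) asked what remains when memory is bounded. They proved that finite automata and bounded-recall strategies approach the same sets, up to an error that vanishes as the memory grows. With recall $k$ their error is $O(1/\sqrt k)$, both for approachability and for regret (see also Perchet, 2014). This is the sampling error of $k$ observations, so it may seem unavoidable. Indeed, Schneider and Vodrahalli (2024) proved that the optimal regret with $K$ actions is of order $\sqrt{(\log K)/k}$ if the decision maker recalls only the last $k$ payoff vectors. Zapechelnyuk (2008) showed that natural rules based on recent regrets can fail altogether.

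We show that in the model of Lehrer and Solan, where the player also recalls his own actions, the optimal regret is $2^{-\Theta(k)}$. Against an opponent who reacts to the play, the optimal rate of approachability is $1/k$, up to a logarithmic factor.

A player with bounded recall can retain old information only by expressing it in his actions, and actions affect payoffs. The question is therefore how much it costs to remember. This cost is absent from work on finite-state prediction (Meron and Feder, 2004; Lu and Lu, 2011) and on learning with little space (Peng and Zhang, 2023; Peng and Rubinstein, 2023), where the learner has a separate register. We find that a reacting opponent can charge for memory, whereas under Hannan's criterion memory can be made to pay for itself.

We borrow several ideas. Encoding information in one's own play is familiar (e.g., Peretz, 2012; Foster and Hart, 2018). Periodic play serves as a memory in Hart and Mas-Colell (2006), and marked blocks come from Lehrer and Solan (2009). Forecasting an arbitrary sequence at a random time scale is due to Drucker (2013) and Feige et al. (2017); see also Qiao and Valiant (2019). The trials in Section 5.3 are related to the sampling and eviction of experts in Peng and Zhang (2023). The exponential lower bound uses the method of Hellman and Cover (1970) and Leighton and Rivest (1986).

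Section 2 gives an example. Section 3 contains the model and the results, Section 4 their implications, and Section 5 the proofs.

## 2. An example

In the *guessing problem* a player chooses $i\in\{0,1\}$, nature chooses $j\in\{0,1\}$, and the payoff is $1$ if $i=j$ and $0$ otherwise.

Suppose the player repeats the word $00000011$, starting from a uniformly chosen letter. At every stage he then plays $1$ with probability $1/4$. The same is true if he repeats $00010001$. The two words yield the same expected payoff against every fixed sequence, yet the player can tell them apart. With longer words he can store exponentially many messages at no cost.

There are two difficulties. First, if nature favors $0$, a player with small regret must almost always play $0$, and there is only one constant word $00\cdots0$. Even a single $1$ in each window costs order $1/k$. To do better, the player must at times forget everything but his current action, and no sequence may be allowed to exploit this. Second, an opponent who watches the play can read the word and predict the next action.

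We will see that the first difficulty can be overcome and the second cannot.

## 3. The model and main results

### 3.1. Repeated games and decision problems

A game with vector payoffs consists of finite action sets $I$ and $J$, with $|I|\ge2$, and payoffs $v(i,j)\in\mathbb R^d$ of Euclidean norm at most $1$. Payoffs are extended bilinearly to mixed actions. The players move simultaneously and observe past actions. Let $\bar v_n$ be the average payoff in the first $n$ stages, and let $B(F,\varepsilon)$ be the closed $\varepsilon$-neighborhood of a set $F$.

**Definition 1.** A strategy $\sigma$ of player 1 *approaches* $F$ if for every $\eta>0$ there is $N$ such that, for every strategy $\tau$ of player 2,
$$\mathbf P_{\sigma,\tau}\Big(\sup_{n\ge N}\operatorname{dist}(\bar v_n,F)\ge\eta\Big)\le\eta .$$
It approaches $F$ *against sequences* if $\operatorname{dist}(\bar v_n,F)\to0$ almost surely against every fixed sequence in $J$.

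By Blackwell (1956), a closed convex set $F$ is approachable if and only if
$$\text{for every } q\in\Delta(J)\text{ there is } p\in\Delta(I)\text{ with } v(p,q)\in F. \tag{1}$$

A *decision problem* has $K=|I|\ge2$ actions and a payoff function $u:I\times J\to[0,1]$.

**Definition 2.** A strategy is *Hannan $\delta$-no-regret* if for every fixed sequence $(j_t)$ and every $a\in I$, almost surely,
$$\limsup_{n\to\infty}\frac1n\sum_{t\le n}\big(u(a,j_t)-u(i_t,j_t)\big)\le\delta .$$

This is the criterion of Lehrer and Solan (2009, Definition 3). The *regret game* of a decision problem has payoffs $v(i,j)=(u(a,j)-u(i,j))_{a\in I}$. Its target is the non-positive orthant, which is approachable by (1).

### 3.2. Strategies with bounded recall

A *$k$-recall strategy* is a function $\sigma:(I\times J)^k\to\Delta(I)$, together with a fictitious history of length $k$ that precedes the first stage. At each stage the player applies $\sigma$ to the *window* of the last $k$ action pairs. He has no clock and no other memory.

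In a decision problem, the strategy is *payoff-based* if it depends only on the player's own last $k$ actions and the payoffs they earned.

### 3.3. The main results

Throughout, $C$ denotes an absolute constant whose value may change from line to line.

**Theorem 1.** *In every decision problem with $K$ actions, for every $\delta\in(0,1)$ and $k\ge C\log(K/\delta)$, there is a payoff-based $k$-recall strategy that is Hannan $\delta$-no-regret. Conversely, in the guessing problem, every Hannan $\delta$-no-regret $k$-recall strategy has $\delta\ge4^{-k-2}$.*

The next two results concern an opponent who may react.

**Theorem 2.** *Suppose that $F\subseteq\mathbb R^d$ contains a convex approachable set. For every $k\ge2$ some $k$-recall strategy approaches $B(F,\,Cd\log k/k)$.*

**Theorem 3.** *Let $F$ be the target in the regret game of the guessing problem. No $k$-recall strategy approaches $B(F,\,1/(1000k))$.*

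The absence of reaction does not by itself explain Theorem 1.

**Theorem 4.** *There are a $2\times4$ game, a convex approachable set $F$ and a constant $c>0$ such that, for every $k$, no $k$-recall strategy approaches $B(F,c/k^3)$ against sequences.*

**Remark 1.** We do not know whether the logarithm in Theorem 2 can be removed, nor what the best exponent in Theorem 4 is.

**Remark 2.** Like the definitions, the results concern the long run. The strategy of Theorem 1 uses very small probabilities and converges very slowly.

## 4. Implications: Automata, experts and adaptive learning

### 4.1. Bounded recall versus automata

Lehrer and Solan (2009, Theorem 3) showed that in a fixed game an automaton with $O(\log(1/\delta))$ bits of memory attains error $\delta$. The lower bound in Section 5.4 applies to automata as well, so in the guessing problem this order is optimal.

Our results thus quantify their equivalence between the two kinds of memory. In the guessing problem under Hannan's criterion, $k$ stages of recall are worth $\Theta(k)$ bits of automaton memory. Against a reacting opponent they are worth only $\Theta(\log k)$ bits.

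### 4.2. Choosing an expert and adaptive learning

The proof of Theorem 1 allows an arbitrary sequence of payoff vectors in $[0,1]^K$. It therefore covers experts whose advice changes over time.

**Corollary 1.** *A decision maker can asymptotically match the best of $K$ experts up to $\delta$, along every fixed sequence of expert payoffs, while recalling only whom he followed and what he earned in the last $O(\log(K/\delta))$ stages.*

Hart and Mas-Colell (2000) showed that each player in a finite game can approach the set where his conditional regrets are non-positive. When all these regrets are at most $\varepsilon$, the empirical distribution of play is a correlated $\varepsilon$-equilibrium. Theorem 2 gives the following.

**Corollary 2.** *In every finite game there are $k$-recall strategies, each depending only on its owner's payoff function, under which the empirical distribution converges almost surely to the set of correlated $O(\log k/k)$-equilibria.*

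## 5. Proofs

The upper bound in Theorem 1 rests on three lemmas. We identify an action $a$ with the unit vector $e_a$.

A *machine* has finitely many states, an output $p(s)\in\Delta(I)$ in each state $s$, and random transitions that depend on the state and on an input in $\{0,1\}^I$. At step $t$ it outputs $p(s_t)$ and then reads $u_t$. It has *regret $\varepsilon$* if there is a constant $B$ such that
$$\mathbf E\sum_{t\le T}\langle e_{a^*}-p(s_t),u_t\rangle\le\varepsilon T+B$$
for every initial state, input sequence, action $a^*$ and horizon $T$.

A machine is *lean* if every output is either pure or of the form $\frac34e_a+\frac14e_c$ with $a\ne c$, and no two states have the same pure output. Such a machine can be stored in the play.

**Lemma 1.** *If a lean machine with $S\ge2$ states has regret $\varepsilon$, then for every $\delta>K\varepsilon$ there is a payoff-based Hannan $\delta$-no-regret strategy with recall at most $C\log S$.*

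The second lemma provides forecasts that may be treated as if they were the true payoffs. Put $X_n=\{0,\frac1n,\dots,1\}^I$. The *top* of $x\in X_n$ consists of its two largest coordinates and the corresponding actions, with ties broken in a fixed order.

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there are $n\le(K/\varepsilon)^C$, a constant $B$, and a randomized procedure that forms a forecast $x_t\in X_n$ before reading $u_t\in\{0,1\}^I$, with the following properties.*

1. *For every input sequence, every $T$, and every function $w:X_n\to\mathbb R^I$ with $\|w(x)\|_1\le2$,*
$$\mathbf E\sum_{t\le T}\langle w(x_t),u_t-x_t\rangle\le\varepsilon T+B.$$
2. *For each action $a$, a memory of $(K/\varepsilon)^C$ states suffices to keep track of $x_t(a)$ and of the top of $x_t$.*

The third lemma decides when to forget. Let $\pi(x)$ put weight $3/4$ on the best action under $x$ and $1/4$ on the second best. A *controller* is a finite-state device with random transitions that reads a sequence in $X_n$. For each $a$ it has one state $\mathrm{Rest}(a)$, in which it outputs $e_a$ and ignores its input. In any other state it outputs $\pi(x)$, where $x$ is the *current* input. Its transition then depends on $x$ only through the top of $x$ and one further coordinate determined by the state.

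**Lemma 3.** *For every $\varepsilon\in(0,1)$ and $n$ there is a controller with at most $CKn/\varepsilon$ states whose outputs $p^m$ satisfy*
$$\mathbf E\sum_{m\le M}\langle e_{a^*}-p^m,x^m\rangle\le\varepsilon M+C/\varepsilon$$
*for every initial state, every $a^*$, and every sequence $x^1,\dots,x^M\in X_n$.*

### 5.1. Proof of Lemma 1

*Code words.* Let $\ell$ be a multiple of $4$. The words with $3\ell/4$ letters $a$ and $\ell/4$ letters $c$ fall into at least $4^{\ell/4}/\ell$ rotation classes. Since the machine is lean, for some $\ell\le C\log S$ we can give each state $s$ a word of length $\ell$ with letter frequencies $p(s)$, so that different states have words in different rotation classes.

*The strategy.* Call stage $t$ a *repeat* if $i_t=i_{t-\ell}$. Call it a *break* if it is not a repeat but the preceding $\ell+1$ stages are. A stage is *free* if there was no break in the preceding $2\ell+2$ stages.

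Fix a small $\mu>0$. At a free stage the player repeats with probability $1-\mu$, and otherwise plays some action other than $i_{t-\ell}$. After a break he proceeds as follows.

1. He plays a uniformly chosen action $c$ and earns some payoff $g$.
2. He reads the old state from the $\ell$ actions before the break. He feeds the machine the input $e_c$ with probability $g$, and $0$ otherwise. In the next $\ell$ stages he plays a uniformly chosen rotation of the word of the new state.
3. He repeats for $\ell+1$ stages.

The lotteries in step 2 need not be remembered. Each letter is drawn from its conditional distribution given the old state, $c$, $g$, and the letters already played. This produces the same distribution of play.

Take the fictitious history to be a periodic repetition of a code word. No stage in steps 1 and 2 is a break, because the last break is among its $\ell+1$ predecessors. By step 3, every non-repeat at a free stage is a break. Thus the last $4\ell+3$ actions and payoffs determine what the player should do.

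*The regret.* Write $u_t=u(\cdot,j_t)$. At a free stage $t$, let $s_t$ be the stored state and put
$$R_t=\langle e_{a^*}-p(s_t),u_{t+1}\rangle .$$
Given the break times, the machine's inputs are independent of each other and of its own lotteries. The input that follows a break at $t$ has mean $u_{t+1}/K$. Each free stage is a break with probability $\mu$. Hence
$$\mathbf E\sum_{t\le T,\ t\text{ free}}R_t=\frac1\mu\,\mathbf E\sum_{t\le T,\ t\text{ break}}R_t\le\frac K\mu(\varepsilon\mu T+B).$$

The rotations are uniform and independent of the states and the break times. So, after the first break, if $t$ is free and neither $t$ nor $t+1$ is a break, then given the states and break times the action $i_{t+1}$ has distribution $p(s_t)$. Each break creates at most $2\ell+4$ exceptional values of $t$. The expected regret in $T$ stages is therefore at most
$$\big(K\varepsilon+(4\ell+8)\mu\big)T+B'$$
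for some constant $B'$.

The same bound holds conditionally on any history of positive probability, because the expected wait for the next break is at most $1/\mu+2\ell+2$. Choose $\mu$ small and then $T$ large. The conditional expected regret in each block of $T$ stages is then at most $\delta T$. The strong law for bounded martingale differences completes the proof. ∎

### 5.2. Proof of Lemma 2

Let $n,N,R\ge2$ be integers, and put $\rho_r=R^{-r-1}$ for $0\le r\le N$.

*The procedure.* Draw a scale $r$ uniformly from $\{1,\dots,N\}$. Time is divided into rounds, and after each step the current round ends with probability $\rho_r$. Within a round, each step is sampled with probability $\rho_{r-1}$ until $Kn$ samples have been taken. The samples form $K$ consecutive groups of size $n$, one for each action. Let $x(c)$ be the average of coordinate $c$ over group $c$. The forecast is $0$ up to and including the last sample, and is $x$ for the rest of the round.

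The coordinates of $x$ are computed one after another. It suffices to store $r$, the number of samples taken, the current partial sum, the top so far, and $x(a)$. This takes a number of states polynomial in $K,n,N$ and independent of $R$.

*Most scales are good.* Fix $T$ and set $u_t=0$ outside $\{1,\dots,T\}$. Define
$$m^r_t=\sum_{s\ge1}\rho_r(1-\rho_r)^{s-1}u_{t+s}.$$
We claim that for every action $c$,
$$\sum_{r=1}^N\sum_{t\in\mathbb Z}\big|m^{r-1}_t(c)-m^r_t(c)\big|^2\le CT. \tag{2}$$
The Fourier multiplier of $u\mapsto m^r$ is $\rho_r/(\rho_r+\zeta)$, where $\zeta=e^{-\mathrm i\omega}-1$. Since $|\rho+\zeta|^2=\rho^2+(1-\rho)|\zeta|^2$, consecutive multipliers differ in modulus by at most
$$2\min\{1,\ \rho_{r-1}/|\zeta|,\ |\zeta|/\rho_r\}.$$
The $\rho_r$ decrease geometrically, so the sum over $r$ of the squares of these bounds is at most $C$. Parseval's identity gives (2).

*One round.* Fix $r$, and consider a round that begins after step $t_0$. Let $t_1<\dots<t_{Kn}$ be its sampling times, defined even if the round ends earlier.

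The steps up to $t_{Kn}$ contribute at most $2Kn/\rho_{r-1}$ to the expectation in property 1. Given the samples, and given that the round continues past $t_{Kn}$, the expected sum of $u_t-x$ over its remaining steps is $(m^r_{t_{Kn}}-x)/\rho_r$. The round therefore contributes at most
$$\frac2{\rho_r}\Big(\frac{Kn}R+\mathbf E\|x-m^r_{t_{Kn}}\|_\infty\Big). \tag{3}$$

Now $x(c)-m^r_{t_{Kn}}(c)$ is the average, over the indices $l$ in group $c$, of coordinate $c$ of
$$\big(u_{t_l}-m^{r-1}_{t_{l-1}}\big)+\big(m^{r-1}_{t_{l-1}}-m^r_{t_{l-1}}\big)+\big(m^r_{t_{l-1}}-m^r_{t_{Kn}}\big).$$
The first terms are martingale differences, so their average has expected absolute value at most $1/\sqrt n$. The third term has expected absolute value at most $Kn/R$, because $m^r_t(c)$ moves by at most $\rho_r$ per step. For the second term, the distribution of $t_{l-1}-t_0$ does not depend on $t_0$. Its expected absolute value, summed over $t_0\ge0$, is thus at most
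$$\sum_{0\le t<T}|m^{r-1}_t(c)-m^r_t(c)|.$$

*Summing over rounds.* A round begins after each step with probability $\rho_r$. The first round, and the part of the last round beyond $T$, contribute at most $4/\rho_N$ in expected absolute value. Sum (3) over $t_0<T$, average over $r$, and apply the Cauchy–Schwarz inequality to (2). We obtain
$$\mathbf E\sum_{t\le T}\langle w(x_t),u_t-x_t\rangle\le CT\Big(\frac K{\sqrt n}+\frac K{\sqrt N}+\frac{K^2n}R\Big)+\frac4{\rho_N}.$$
Take $n=N$ to be a large constant multiple of $(K/\varepsilon)^2$, and then take $R$ large. ∎

### 5.3. Proof of Lemma 3

Put $H=\lceil2/\varepsilon\rceil+1$ and
$$z_a(x)=\max_{c\ne a}x(c)-x(a).$$
Thus $|z_a|\le1$, and $z_a(x)<0$ exactly when $a$ is the unique best action.

*The controller.* The states are $\mathrm{Rest}(a)$, $\mathrm{Trial}(a,y)$ for multiples $y$ of $1/n$ in $[0,H)$, and $\mathrm{Election}$. To *settle on $a$* means to move to $\mathrm{Trial}(a,0)$ with probability $\varepsilon$, and to $\mathrm{Rest}(a)$ otherwise.

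- From $\mathrm{Rest}(a)$, settle on $a$.
- From $\mathrm{Trial}(a,y)$, compute $y'=y+z_a(x)$. If $y'\le0$, the trial *fails* and the controller settles on $a$. If $y'\ge H$, move to $\mathrm{Election}$. Otherwise move to $\mathrm{Trial}(a,y')$.
- From $\mathrm{Election}$, if $z_a(x)<0$ for some $a$, then with probability $|z_a(x)|/(2H)$ *elect* $a$ and settle on $a$. Otherwise stay.

A *reign* of $a$ lasts from its election until the next entry into $\mathrm{Election}$, or until time $M$.

Fix $a^*$, and let $g(x)=x(a^*)-\langle\pi(x),x\rangle$ be the regret in a non-resting state. If $z_{a^*}<0$ then $g=|z_{a^*}|/4$. Otherwise $g\le-\frac34z_{a^*}$. Also $z_a+z_{a^*}\ge0$ for $a\ne a^*$. Consequently
$$g\le-\tfrac12z_{a^*},\qquad g\le\tfrac12z_a\quad(a\ne a^*). \tag{4}$$

**Step 1** *(Elections).* If $a^*$ is the unique best action, then $g=|z_{a^*}|/4$. If $a\ne a^*$ is, then $g\le-\frac34|z_a|$. In all other cases $g\le0$. Let $N^*$ and $N'$ be the expected numbers of elections of $a^*$ and of other actions. By the choice of the election probabilities, the expected regret accumulated in the state $\mathrm{Election}$ is at most
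$$\tfrac12HN^*-\tfrac32HN'. \tag{5}$$

**Step 2** *(Reigns of $a^*$).* Resting causes no regret. The sum of $z_{a^*}$ over a failed trial lies in $[-1,0]$. Over an unfinished trial it is non-negative, and over a trial that leads to $\mathrm{Election}$ it is at least $H$. By (4), the regret in the reign is at most half the number of its trials, minus $H/2$ if the reign ends in $\mathrm{Election}$.

**Step 3** *(Reigns of $a\ne a^*$).* Let $D_m$ be the sum of $z_a$ from the beginning of the reign through step $m$. If the reign contains a trial that does not fail, let $m^*$ be the time at which the controller enters that trial. Otherwise let $m^*=M$.

The regret in a resting step is at most $z_a$. By (4), and since each failed trial has total in $[-1,0]$, the regret in the reign is at most
$$D_{m^*}+\tfrac12(H+1)+\tfrac12(\text{number of trials}). \tag{6}$$

We claim that $\mathbf ED_{m^*}\le1/\varepsilon$, conditionally on the history up to the beginning of the reign. Call a time *good* if a trial entered at that time would not fail by time $M$. This depends only on $a$ and the input sequence.

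For each integer $\lambda$ with $0\le\lambda<D_{m^*}$, let $m_\lambda$ be the last time before $m^*$ at which $D\le\lambda$. Then $D_{m_\lambda}\in(\lambda-1,\lambda]$, so these times are distinct.

Each $m_\lambda$ is good. Indeed, afterwards $D$ stays above $\lambda$ until it reaches $D_{m^*}+H$ or time runs out. Moreover, $m_\lambda$ is not strictly inside a failed trial. Such a trial would end by time $m^*$ at a value below $D_{m_\lambda}$, contrary to the definition of $m_\lambda$. Hence at time $m_\lambda$ the controller settled on $a$, and it chose to rest.

Thus the controller chose to rest at no fewer than $D_{m^*}$ good times. Whenever it settles at a good time, it starts the last trial of the reign with probability $\varepsilon$. The claim follows. By (6), the expected regret in the reign is at most $H$ plus half the expected number of its trials.

**Step 4** *(Summing up).* The expected number of trials begun is at most $\varepsilon M$. A possible initial partial reign adds $O(H)$ to the bound. Combining (5) with Steps 2 and 3, the expected regret is at most
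$$\tfrac12HN^*-\tfrac32HN'-\tfrac12H(N^*-1)+HN'+\varepsilon M+O(H)\le\varepsilon M+C/\varepsilon .\qquad∎$$

### 5.4. Proof of Theorem 1

*The upper bound.* We combine Lemmas 2 and 3 into a lean machine. Divide time into episodes, ending the current episode after each step with probability $\nu$. The controller's state is fixed during an episode.

In $\mathrm{Rest}(a)$ the machine outputs $e_a$ and stores nothing else. In any other controller state it runs a fresh copy of the forecasting procedure and outputs $\pi(x_t)$. At the last step $t^*$ of the episode, the controller makes one transition with input $x_{t^*}$. This machine is lean and has at most $(K/\varepsilon)^C$ states.

For the analysis, let the forecasting procedure also run in resting episodes. The episode lengths and the forecasts are then generated independently of the controller's lotteries.

Within an episode, the regret at step $t$ is $\langle w(x_t),u_t\rangle$, where $w(x)$ is either $e_{a^*}-e_a$ or $e_{a^*}-\pi(x)$. The episode's length is geometric and independent of the procedure. By Lemma 2, its expected regret given the past is at most
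$$\mathbf E\sum_{t\text{ in the episode}}\langle w(x_t),x_t\rangle+\frac\varepsilon\nu+B=\frac1\nu\Big(\mathbf E\langle w(x_{t^*}),x_{t^*}\rangle+\varepsilon+\nu B\Big).$$

Sum over the episodes that begin by step $T$. Their expected number is at most $\nu T+1$, and the last one overshoots $T$ by at most $1/\nu$ in expectation. Apply Lemma 3 conditionally on the episode lengths and forecasts. The machine has regret $2\varepsilon+\nu B$, which is at most $3\varepsilon$ for small $\nu$. Take $\varepsilon=\delta/(4K)$ and apply Lemma 1.

*The lower bound.* Put $S=4^k$ and $\beta=1/(4S)$. Let nature choose $1$ with probability $(1\pm\beta)/2$, independently across stages. Under either sign the windows form a Markov chain with $S$ states. Corresponding transition probabilities of the two chains differ by a factor of at most $\gamma=(1+\beta)/(1-\beta)$. Fix a recurrent class that is reached with positive probability; it is such a class for both chains.

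By the Markov chain tree formula, the stationary probability of a state is proportional to the sum, over spanning trees directed toward it, of the product of the transition probabilities on the tree. The two stationary distributions therefore differ by a factor of at most $\gamma^{2S}<3$.

Let $\alpha_\pm$ be the stationary probability of playing $1$. Then $\alpha_-\ge\alpha_+/3$, so $\max\{1-\alpha_+,\alpha_-\}\ge1/4$. The wrong action loses $\beta$ in expectation. By the ergodic theorem, under one of the two signs the limiting regret is at least $\beta/4$ with positive probability. By Fubini's theorem, $\delta\ge\beta/4=4^{-k-2}$. ∎

### 5.5. Proof of Theorem 2

By (1), we may replace $F$ by a compact convex approachable subset of its closure that lies in the unit ball. We may also assume that $d\log k/k$ is smaller than a suitable absolute constant, since otherwise the claim is trivial.

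For $z\in\mathbb R^d$, let $y(z)$ maximize $\langle z,\cdot\rangle$ over $F$. By (1) and the minimax theorem, there is $p(z)\in\Delta(I)$ such that
$$\langle z,\,v(p(z),j)-y(z)\rangle\le0\qquad\text{for all } j .$$

*The information carried between blocks.* The player plays in blocks of length $\ell=\lfloor k/2\rfloor$. Block $b$ carries a point $z_b$ of the set
$$Z=\{z\in(k\sqrt d)^{-1}\mathbb Z^d:\ \|z\|\le k\}.$$
Let $q_b$ be the empirical distribution of player 2's actions in the block, and put $x_b=v(p(z_b),q_b)-y(z_b)$. Then $\|z_b+x_b\|^2\le k^2+4$.

Obtain $z_{b+1}$ by projecting $z_b+x_b$ onto the ball of radius $k$ and rounding each coordinate toward zero on the grid. Thus $\|z_{b+1}-z_b-x_b\|\le3/k$, and
$$\Big\|\sum_{b\le n}x_b\Big\|\le2k+\frac{3n}k. \tag{7}$$
A point of $Z$ can be described by $L\le Cd\log k$ bits.

*The play in a block.* Call two of the player's actions $0$ and $1$, and let $m=\lceil\log_2k\rceil+2$. A block has three parts.

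1. The marker $0^m1^m$.
2. The description of $z_b$, with each bit written as $01$ or $10$.
3. Independent draws from $p(z_b)$, except that the player is *forced* to play $0$ whenever his last $2m-1$ actions are $0^m1^{m-1}$.

The marker cannot overlap a shifted copy of itself. No further copy can end in part 2, which has no three equal consecutive letters, or in part 3, because of the forcing. So markers occur exactly at the beginnings of blocks.

The window always contains the whole previous block. It therefore determines both the position in the current block and $z_b$. We start from a fictitious history made of correctly formed blocks, and obtain a $k$-recall strategy.

*The error.* Consider the pattern $0^m1^{m-1}$ that precedes a forced stage. All its letters, except possibly the first two, lie in part 3. None of these is forced, since a forced letter is a $0$ preceded by a $1$. For any mixed action $p$ we have $p(0)p(1)\le1/4$. Hence, given the play before the block, each stage is forced with probability at most $4^{2-m}\le1/k$.

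It follows that the difference between the block's average payoff and $v(p(z_b),q_b)$ has conditional expectation of norm at most $2(2m+2L+1)/\ell$. By (7), the convexity of $F$, and the Azuma–Hoeffding inequality, the strategy approaches the neighborhood of $F$ of radius
$$\frac3k+\frac{2(2m+2L+1)}\ell\le\frac{Cd\log k}k .\qquad∎$$

### 5.6. Proof of Theorem 3

Suppose that $\sigma$ approaches $B(F,\varepsilon)$, where $\varepsilon=1/(1000k)$. Let $p_t$ be the probability with which it plays $1$ at stage $t$. This is a function $p(\cdot)$ of the window.

For $w\in[1/4,3/4]$, let player 2 choose $1$ with probability $(1+w-p_t)/2$. The conditional expected regret at stage $t$, relative to the mixed action $w$, is then $(w-p_t)^2$. Let $P_w$ be a limit point of the time averages of the distribution of the window. Then
$$\mathbf E_{P_w}(p-w)^2\le\varepsilon. \tag{8}$$

Let $Q_w$ be the distribution on windows under which all actions are independent, player 1 plays $1$ with probability $w$, and player 2 randomizes uniformly. Given the past, the relative entropy of the action pair at stage $t$ with respect to one coordinate of $Q_w$ is at most
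$$\frac{(p_t-w)^2}{w(1-w)}+(p_t-w)^2\le7(p_t-w)^2 .$$
The chain rule and the convexity of relative entropy give $D(P_w\|Q_w)\le7k\varepsilon$. By Pinsker's inequality, the total variation distance between $P_w$ and $Q_w$ is less than $0.06$.

Take $w=1/2$ and $w'=1/2+1/(8\sqrt k)$. Then $D(Q_{w'}\|Q_w)\le1/16$, so these two distributions are within $0.18$ of each other. Hence $P_w$ and $P_{w'}$ are within $0.3$.

On the other hand, let $E$ be the set of windows on which $p>(w+w')/2$. By (8) and Markov's inequality, both $P_w(E)$ and $P_{w'}(E^c)$ are at most $256k\varepsilon=0.256$. Thus $P_{w'}(E)-P_w(E)>0.48$, a contradiction. ∎

### 5.7. Proof of Theorem 4

Player 1 chooses a color in $\{0,1\}$. Player 2 chooses a pair $(c,r)$ consisting of a color $c$ and a mark $r\in\{1,2\}$. If the colors agree, the payoff is $0\in\mathbb R^4$. Otherwise player 1 makes an *error*, and the payoff is the unit vector $e_{c,r}$. Let $F$ be the convex cone generated by the four vectors
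$$e_{0,r}+t_{rs}\,e_{1,s},\qquad t_{rs}=\begin{cases}1&\text{if } r=s,\\2&\text{if } r\ne s.\end{cases}$$

To check (1), fix $q$. If $q$ uses only one color, player 1 matches it. Otherwise give generator $(r,s)$ the weight $q_{0,r}\,q_{1,s}/\sum_{r'}t_{r's}q_{0,r'}$. The resulting vector is $(\kappa q_{0,\cdot},\,q_{1,\cdot})$ for some $\kappa>0$, which is a positive multiple of $v(p,q)$ for a suitable $p$. So $F$ is approachable.

Two properties follow directly from the form of the generators. A vector within $\eta$ of $F$ that is supported on one color has norm at most $C\eta$. If $Xe_{0,r}+Ye_{1,s}$ is within $\eta$ of $F$, then
$$|Y-t_{rs}X|\le C\eta. \tag{9}$$

Let $\theta>0$ be a small constant; the constants $C$ below do not depend on it. Suppose that a $k$-recall strategy approaches $B(F,\varepsilon)$ against sequences, where $\varepsilon=\theta^3/k^3$. The guarantee then also holds against random sequences that are independent of the play, and from every window that can be reached with positive probability. By convexity, it applies to limits of expected average payoffs.

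**Step 1** *(The player forgets the mark).* Let $W_{c,r}$ be the window of $k$ error-free stages of $(c,r)$. Consider the sequence that alternates between $k$ stages of $(c,r)$ and $k$ stages of $(c,1)$. It uses one color, so the long-run fraction of its periods that contain an error is at most $Ck\varepsilon$. It follows that $W_{c,r}$ can be reached, and that from $W_{c,r}$ the probability of an error during $k$ stages of $(c,1)$ is at most $Ck\varepsilon$.

**Step 2** *(A time scale).* A *$T$-run* of $(c,r)$ has a *body* and a *tail*. The body consists of $k+G$ stages of $(c,r)$, where $G\ge1$ is geometric with mean $T$. The tail consists of $k$ stages of $(c,1)$.

Let $A_{c,r}(T)$ be the expected number of errors in the body when play starts from $W_{1-c,1}$. This function is continuous and non-decreasing. By Step 1 it is at least $1/2$. The guarantee against constant sequences gives $\limsup_{T\to\infty} A_{c,r}(T)/T\le C\varepsilon$.

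Choose the least $T\ge k^2/\theta$ at which $A:=\max_{c,r}A_{c,r}(T)\le\theta T/k$. Either equality holds or $T=k^2/\theta$, and in both cases $A\ge\theta T/(2k^2)$. With $T'=kT/\theta$, we obtain
$$\max\{k^2\varepsilon,\ kT\varepsilon\}\le\varepsilon T'\le2\theta A. \tag{10}$$

**Step 3** *(Alternating runs).* Let player 2 alternate between a $T$-run of $(0,r)$ and a $T'$-run of $(1,s)$. Let $x$ and $y$ be the limiting expected numbers of errors per cycle in the two bodies, along a common subsequence of time averages.

Given that a stage belongs to the body of a $T$-run, it is among the last $k$ stages of that body with probability at most $k/T$. The limiting probability of an error in those last $k$ stages is thus at most $kx/T$.

By Step 1, the tail of the $T$-run is therefore error-free, and ends in $W_{0,1}$, except with probability $kx/T+Ck\varepsilon$. Likewise, the tail of the $T'$-run is error-free, and ends in $W_{1,1}$, except with probability $ky/T'+Ck\varepsilon$. Using (10), we get
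$$x\le A_{0,r}(T)+(k+T)\Big(\frac{ky}{T'}+Ck\varepsilon\Big)\le A_{0,r}(T)+2\theta y+C\theta A, \tag{11}$$
$$y\ge\Big(1-\frac{kx}T-Ck\varepsilon\Big)A_{1,s}(T). \tag{12}$$

Since $k^2/T\le\theta$, the tails contain at most $\theta(x+y)+C\theta A$ expected errors per cycle. A cycle has mean length at most $CT'$. Hence (9) and (10) give
$$|y-t_{rs}x|\le C\theta(x+y+A). \tag{13}$$

For small $\theta$, (11) and (13) imply $x,y\le CA$, and so $kx/T\le C\theta$. Now (11)–(13) yield
$$A_{1,s}(T)\le t_{rs}A_{0,r}(T)+C\theta A.$$
Exchanging the roles of the two colors gives the reverse inequality. Therefore
$$|A_{1,s}(T)-t_{rs}A_{0,r}(T)|\le C\theta A\qquad\text{for all } r,s .$$

Add the two relations with $r=s$, and separately the two with $r\ne s$. The sum $A_{1,1}(T)+A_{1,2}(T)$ is within $C\theta A$ both of $A_{0,1}(T)+A_{0,2}(T)$ and of twice that quantity. Hence $A\le C\theta A$, which is impossible for small $\theta$. ∎
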